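# How many years of panel data is a survey of firms' expectations worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A production function can be estimated by following firms over time or, as Norris Keiller, de Paula and Van Reenen (2024) show, by asking them once about their future output and inputs. We find the rate of exchange between the two kinds of data. Suppose productivity has persistence at most $\rho$ and innovation variance $\sigma_\xi^2$, and transitory output shocks have variance $\sigma_\epsilon^2$. Then one survey is at least as informative as $\sigma_\xi^2/(\rho^2\sigma_\epsilon^2)$ years of panel data on the same number of firms. This holds for every smooth parameter of the model, for any stationary input process, and even if the panel contains a valid productivity proxy. The constant is sharp. A converse shows that the survey's value can be unbounded only through firms' private knowledge of their future inputs, which the existing estimator discards. We extend the comparison to reporting error, longer forecast horizons and fixed effects.

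## 1 Introduction

Firms choose their inputs knowing their productivity, and the usual remedies for this endogeneity require panel data. Proxy methods (Olley and Pakes 1996; Levinsohn and Petrin 2003; Ackerberg, Caves and Frazer 2015, ACF) and dynamic panel methods (Blundell and Bond 2000) both exploit the unpredictability of next year's productivity innovation. To use that restriction, the researcher must wait for next year.

Norris Keiller, de Paula and Van Reenen (2024) (NPR) show that one can ask firms instead. A single cross-section of outputs, inputs and expectations identifies the production function, and NPR recommend adding such questions to surveys where panels are too costly. Anyone weighing this advice needs to know how much panel data the questions replace. One might expect the answer to depend on adjustment costs, input prices and the form of the technology, since the precision of every method depends on them.

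We show that these features cancel from a sharp bound. A survey is worth at least

$$\tau=\frac{\sigma_\xi^2}{\rho^2\sigma_\epsilon^2}$$

years of panel data. The intuition is that both data sets measure the same law of motion, with different errors. The panel replaces expected productivity with its realization, at the cost of the innovation $\xi$. The survey replaces current productivity with measured TFP, at the cost of $\rho\epsilon$. Theorem 1 turns this into an inequality between semiparametric information bounds, so it covers every regular panel estimator based on the same restrictions. For panels without a proxy it gives a better constant, which under linear dynamics is sharp at every panel length.

Theorem 2 is a converse. Under linear dynamics the survey is worth between $\tau/R^2$ and $[\tau+(1+1/\rho)^2]/R^2$ years, where $R^2$ measures how well the panel predicts firms' input plans. The NPR estimator captures none of the factor $1/R^2$, whereas nonlinear least squares captures all of it. We also show that a forecast's value can grow exponentially with its horizon, and that fixed effects lead to a cube-root law.

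In NPR's Monte Carlo design $\tau=9.4$. Our bounds on the standard deviation of the labor coefficient are 0.0027 with expectations and 0.0087 without. NPR report 0.003 for their estimator and 0.009 for ACF. Their UK estimates suggest considerably smaller values of $\tau$.

Our work builds on the efficiency theory of Chamberlain (1987, 1992a, 1992b) and Ai and Chen (2012). Lemma 1 is a calculation of that type, put in a form that allows the two data sets to be compared. Its proof uses an orthogonalized residual of the kind proposed by Doraszelski and Li (2025). Ackerberg et al. (2014) study the efficiency of two-step estimators such as proxy methods, and Ackerberg (2016) measures empirically the precision gained from timing assumptions. Van der Klaauw (2012) uses expectations data to improve precision in a dynamic choice model. The idea that expectations remove the future shock from an estimating equation, and so simplify the treatment of fixed effects, appears in Arellano et al. (2026). We know of no earlier bound on the amount of panel data that expectations replace.

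Section 2 develops the comparison, Section 3 evaluates it numerically and Section 4 concludes. Appendix A derives the information bounds.

## 2 Information in Expectations Data and Panel Data

Firms are sampled independently, and we omit the firm subscript. Log output $y_t$, log inputs $x_t$ and productivity $\omega_t$ satisfy

$$y_t=f(x_t)+\omega_t+\epsilon_t,\qquad \omega_{t+1}=g(\omega_t)+\xi_{t+1},\qquad \mathbb E[\epsilon_t|\Omega_t]=\mathbb E[\xi_{t+1}|\Omega_t]=0. \tag{1}$$

The firm's information $\Omega_t$ grows over time and includes $x_t$, $\omega_t$ and past output. Its expectations are $z_t=(\mathbb E[y_{t+1}|\Omega_t],F_t)$, where $F_t$ is the distribution of $x_{t+1}$ given $\Omega_t$.

**Assumption 1 (DGP).**

1. Output, inputs and productivity are bounded, and $f$ is bounded on bounded sets.
2. $g$ is twice continuously differentiable, with $0<\underline\rho\le g'\le\rho<1$.
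3. $\mathbb E[\epsilon_t^2|\Omega_t]=\sigma_\epsilon^2>0$, $\mathbb E[\xi_{t+1}^2|\Omega_t]=\sigma_\xi^2>0$ and $\mathbb E[\epsilon_t\xi_{t+1}|\Omega_t]=0$.
4. The process $(x_t,\omega_t,z_t)$ is stationary.

Homoskedasticity and stationarity describe the truth and are not imposed in estimation. We call the dynamics *linear* if $g'\equiv\rho$, in which case we take $\underline\rho=\rho$.

A *survey* records $(y_0,x_0,z_0)$. The model for these data is NPR's restriction

$$\mathbb E[y_0|x_0,z_0]=m(x_0,z_0)\equiv f(x_0)+g^{-1}\Big(\mathbb E[y_1|\Omega_0]-\int f\,dF_0\Big). \tag{2}$$

A *$T$-year panel* records $(y_t,s_t)$ for $t=0,\dots,T$, so it covers $T$ transitions. The vector $s_t$ is known to the firm at $t$ and includes $x_t$. It may also include materials, prices and next year's capital. Let $H_t\subset\Omega_t$ be generated by $s_0,\dots,s_t$ and $y_0,\dots,y_{t-1}$. The model for these data is

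$$\omega_t=\mathbb E[y_t|H_t]-f(x_t),\qquad \mathbb E[\omega_{t+1}|H_t]=g(\omega_t). \tag{3}$$

In a panel *with a proxy*, the econometrician also imposes the ACF first stage $\mathbb E[y_t|H_t]=\Phi(w_t)$. Here $\Phi$ is unknown and $w_t$ is a given subvector of $s_t$ that includes $x_t$.

**Assumption 2 (Panel).** $\omega_t$ is $H_t$-measurable. If a proxy is used, the first stage is correct and $w_t$ has the same distribution at every date.

This assumption favors the panel. If a panel does not reveal productivity, we can append a variable that does, and every estimator that ignores the new variable remains available. Our upper bounds on panel information therefore apply to such panels too.

### 2.1 Information Bounds

A *direction* $(h,\gamma)$ is the derivative of a curve of parameters

$$f_\eta=f+\eta h+o(\eta),\qquad g_\eta=g+\eta\gamma+o(\eta).$$

The remainders are uniform on bounded sets, $h$ is bounded on bounded sets, $\gamma$ is continuous, and $g_\eta$ is continuous and strictly increasing. The specification determines which directions are allowed. Under Cobb-Douglas, for example, $h$ is linear.

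Consider all families of distributions $P_\eta$ that pass through the truth, satisfy the relevant model at $(f_\eta,g_\eta)$, are differentiable in quadratic mean, and keep output, inputs and forecasts in a fixed bounded set. The *information* in direction $(h,\gamma)$ is the infimum of their Fisher informations at $\eta=0$. We denote it by $J_S$ for the survey and $J_T$ for the panel.

Let $\psi$ be a parameter, such as an elasticity, with derivative $\dot\psi(h,\gamma)$. By the convolution theorem (van der Vaart 1998, Chapters 8 and 25), an estimator that is regular along these families has asymptotic variance at least $V=\sup_{h,\gamma}\dot\psi^2/J$. Thus if $J_T\le KJ_S$ in every direction, then $V_T\ge V_S/K$ for every parameter and every specification of $f$ and $g$.

Write $\kappa=\sigma_\xi^2/\sigma_\epsilon^2$ and $G_t=g'(\omega_t)$, and define

$$\Delta_t=\mathbb E[h(x_{t+1})|\Omega_t]-G_th(x_t)+\gamma(\omega_t),\qquad D_t=\mathbb E[\Delta_t|H_t].$$

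To first order, $\eta\Delta_t$ is the amount by which the perturbed parameters violate the law of motion. The panel can predict only the part $\eta D_t$.

Let $e=(e_0,\dots,e_T)$ and $a=(a_0,\dots,a_{T-1})$ denote square-integrable sequences adapted to $(H_t)$, and let $D=(D_0,\dots,D_{T-1})$. Inner products sum expectations over dates, as in $\langle a,D\rangle=\sum_t\mathbb E[a_tD_t]$. Define an operator and its adjoint by

$$(Le)_t=\mathbb E[e_{t+1}|H_t]-G_te_t,\qquad (L^*a)_t=a_{t-1}-G_ta_t,$$

with $a_{-1}=a_T=0$. Without a proxy, let $\mathcal E$ be the space of all sequences $e$. With a proxy, let $\mathcal E$ be the closed subspace on which $e_t=c(w_t)$ for a single function $c$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$.

**Lemma 1.** *Under Assumptions 1 and 2, $\sigma_\epsilon^2J_S=\mathbb E[\Delta_0^2/G_0^2]$ and*

$$\sigma_\epsilon^2J_T=\min_{e\in\mathcal E}\Big\{\|e\|^2+\frac1\kappa\|D-Le\|^2\Big\}=\max_a\Big\{2\langle a,D\rangle-\kappa\|a\|^2-\|\Pi L^*a\|^2\Big\}. \tag{4}$$

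The proof is in Appendix A. In a panel, false parameters can be reconciled with the model by shifting the mean of $\epsilon$ (through $e$) or the mean of $\xi$ (through $D-Le$). In a survey only the first option exists.

### 2.2 Comparison with Panel Data

Let $\theta\in(0,1)$ solve $\rho(\theta+1/\theta)=\kappa+1+\rho^2$, and set

$$\tau=\frac{\kappa}{\rho^2},\qquad \tau_1=\frac{\kappa+(1-\rho)^2}{\rho^2},\qquad K_T=\frac1{\tau_1}\left[T-\frac{2\theta(1-\theta^T)}{(1-\theta)(1+\theta^{T+1})}\right].$$

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for every $T\ge1$.*

*(i) With or without a proxy, $J_T\le (T/\tau)J_S$ in every direction.*

*(ii) Without a proxy, $J_T\le(T/\tau_1)J_S$ in every direction. If in addition the dynamics are linear or $\kappa\ge1/2$, then $J_T\le K_TJ_S$.*

*(iii) For any $T$, $\kappa$ and $\rho$, neither $T/\tau$ nor $K_T$ can be lowered, even as a bound on $V_S/V_T$ for a Cobb-Douglas elasticity.*

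*Proof.* Let $U^2=\mathbb E[\Delta_0^2/G_0^2]=\sigma_\epsilon^2J_S$. Stationarity and Jensen's inequality give $\|D\|^2\le T\,\mathbb E\Delta_0^2\le T\rho^2U^2$.

(i) Take $e=0$ in (4).

(ii) Here $\Pi$ is the identity, and the triangle inequality gives $\|L^*a\|\ge(1-\rho)\|a\|$. The maximum in (4) is therefore at most $\|D\|^2/[\kappa+(1-\rho)^2]\le TU^2/\tau_1$.

For the refinement, put $A_t=(\mathbb Ea_t^2)^{1/2}$ and $C_t=(\mathbb E[G_t^2a_t^2])^{1/2}$, so that $C_t\le\rho A_t$. Then

$$\mathbb E[a_tD_t]=\mathbb E[a_t\Delta_t]\le UC_t,\qquad \mathbb E(a_{t-1}-G_ta_t)^2\ge(A_{t-1}-C_t)^2.$$

With $A_{-1}=C_T=0$, the maximand in (4) is thus at most

$$Q(A,C)=2U\sum_{t<T}C_t-\kappa\sum_{t<T}A_t^2-\sum_{t=0}^T(A_{t-1}-C_t)^2.$$

Under linear dynamics $C=\rho A$, and $Q(A,\rho A)=2\rho U\mathbf 1^\top A-A^\top\Sigma A$. The matrix $\Sigma$ is tridiagonal and positive definite, with diagonal entries $\kappa+1+\rho^2$ and adjacent entries $-\rho$. The maximizer is $A^*=\rho Uv$, where $\Sigma v=\mathbf 1$. Explicitly,

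$$v_t=\frac{(1-\theta^{t+1})(1-\theta^{T-t})}{[\kappa+(1-\rho)^2]\,(1+\theta^{T+1})}.$$

Indeed, $\theta^{t}$ and $\theta^{-t}$ solve the homogeneous recursion, and this expression vanishes at $t=-1$ and $t=T$. Summing over $t$ shows that the maximum is $\rho^2U^2\mathbf 1^\top v=K_TU^2$.

For nonlinear dynamics write $C=\rho A-B$ with $B\ge0$. The function $Q$ is concave in $(A,B)$. At $(A^*,0)$ its gradient in $A$ vanishes, and its derivative in $B_t$ is $-2U[1-\rho(\rho v_t-v_{t-1})]$. This point is therefore still the maximizer if $\rho(\rho v_t-v_{t-1})\le1$ for all $t$. Since $v\ge0$ and $\kappa+(1-\rho)^2=\rho(1-\theta)^2/\theta$,

$$\rho(\rho v_t-v_{t-1})\le\rho^2(v_t-v_{t-1})=\frac{\rho\theta}{1-\theta}\cdot\frac{\theta^t-\theta^{T-t}}{1+\theta^{T+1}}\le\frac{\rho\theta}{1-\theta}.$$

The right side is at most one when $\theta\le1/(1+\rho)$. This is equivalent to $\kappa\ge\rho-1/(1+\rho)$, which holds if $\kappa\ge1/2$.

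(iii) We use the following *wage example*. Let $f(x)=\beta x$ with $0<\beta<1$ and $g(\omega)=\rho\omega$. The shocks $\xi$ and $\epsilon$ are independent, bounded i.i.d. sequences. Independently of them, $\zeta_t$ is a stationary symmetric Markov chain on $\{-1,1\}$ with mean zero and $\mathbb E[\zeta_{t+1}|\zeta_t]=\lambda\zeta_t$, where $\lambda\ne\rho$. Labor is

$$x_t=(\omega_t+\zeta_t)/(1-\beta),$$

which maximizes profit when the log wage is a suitable constant minus $\zeta_t$. Let $s_t=w_t=(x_t,\zeta_t)$ and $\Omega_t=H_t$.

The variance bound for $\beta$ is $1/\inf_\gamma J$, evaluated at $h(x)=x$. In these directions

$$D_t=\Delta_t=\mu\zeta_t+\gamma(\omega_t),\qquad \mu=\frac{\lambda-\rho}{1-\beta}.$$

Hence $\inf_\gamma\sigma_\epsilon^2J_S=\mu^2/\rho^2$.

With a proxy, take $\gamma=0$ and $e_t=c\,\zeta_t$. The minimand in (4) becomes $(T+1)c^2+T[\mu-c(\lambda-\rho)]^2/\kappa$, whose minimum over $c$ is

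$$\frac{T\mu^2}{\kappa+(\lambda-\rho)^2T/(T+1)}.$$

Conversely, for any $\gamma$ take $a_t=c\,\zeta_t$. Then $\langle a,D\rangle=Tc\mu$. The projection $\Pi$ conditions on $w_t$ and averages the resulting functions over dates. Since $\mathbb E[\zeta_{t-1}|w_t]=\lambda\zeta_t$, we have $(\Pi L^*a)_t=c(\lambda-\rho)\zeta_t\,T/(T+1)$. Maximizing over $c$ gives the same value as above. Therefore

$$\frac{TV_T}{V_S}=\tau+\frac{T}{T+1}\,\frac{(\lambda-\rho)^2}{\rho^2}, \tag{5}$$

which tends to $\tau$ as $\lambda\to\rho$.

Without a proxy, let $\lambda=1$ and $a_t=\mu v_t\zeta_0$. For every $\gamma$, the maximand in (4) equals $\mu^2\mathbf 1^\top v=K_T\mu^2/\rho^2$. Together with (ii), this gives $V_S/V_T=K_T$. ∎

A panel shorter than $\tau$ years is thus less informative than one survey about every parameter. The family used in part (i) leaves $\mathbb E[y_t|H_t]$ unchanged, so the conclusion survives even if the panel's first stage is known exactly. Since $K_1=\rho^2/(\kappa+1+\rho^2)<1/2$, part (ii) shows that under linear dynamics a survey carries more than twice the information of two consecutive waves without a proxy.

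We call $TJ_S/J_T$ the survey's *value in years*. To bound it from above, define for any direction with $\Delta_0\not\equiv0$

$$R^2=\frac{\|D\|^2}{T\,\mathbb E\Delta_0^2}\in[0,1].$$

This equals one when the panel predicts next year's inputs as well as the firm does.

**Theorem 2.** *Under Assumptions 1 and 2, with or without a proxy, $J_T=0$ if $R^2=0$. Otherwise*

$$\frac{\kappa}{\rho^2R^2}\ \le\ \frac{TJ_S}{J_T}\ \le\ \frac{\kappa+(1+\rho)^2}{\underline\rho^2R^2}.$$

*Proof.* Since $0\le\|\Pi L^*a\|\le(1+\rho)\|a\|$, equation (4) gives

$$\frac{\|D\|^2}{\kappa+(1+\rho)^2}\le\sigma_\epsilon^2J_T\le\frac{\|D\|^2}{\kappa}. \tag{6}$$

Combine this with $\mathbb E\Delta_0^2/\rho^2\le\sigma_\epsilon^2J_S\le\mathbb E\Delta_0^2/\underline\rho^2$. ∎

Under linear dynamics and $R^2=1$, the interval is $[\tau,\ \tau+(1+1/\rho)^2]$. It cannot be narrowed uniformly in $T$, because (5) approaches the upper end when $\lambda=-1$ and $T$ is large.

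The case $R^2=0$ also occurs. In the wage example, replace $\zeta_t$ by a bounded AR(1) process with coefficient $\rho$ and i.i.d. innovations, and let firms learn each wage one year ahead. For $h(x)=x$ and $\gamma=0$ we get $\Delta_t=(\zeta_{t+1}-\rho\zeta_t)/(1-\beta)$ and $D_t=0$. A panel of any length then has no information about $\beta$, which is the equal-persistence failure noted by Ackerberg et al. (2023). The survey's variance bound is finite.

### 2.3 Estimation

Suppose that $f(x)=x^\top\beta$ and that $g^{-1}$ lies in the span of a fixed, finite vector $\mathbf b$ of smooth basis functions. NPR's implementation, with ten unpenalized splines, has this form. Equation (2) is then a homoskedastic nonlinear regression. Under the usual identification and rank conditions, nonlinear least squares attains $V_S$.

The NPR estimator is instead a fixed point of a backfitting step that holds the argument of $g^{-1}$ fixed. When its monotonicity constraints are slack, the fixed point solves the sample version of

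$$\mathbb E[q_0(y_0-m)]=0,\qquad q_t=\big(x_t,\ \mathbf b(g(\omega_t))\big).$$

It is therefore a just-identified instrumental variables estimator. The dependence of $q_0$ on $\beta$ has no first-order effect, because $\mathbb E[\epsilon_0|x_0,z_0]=0$. The derivative of $m$ in direction $(h,\gamma)$ is $-\Delta_0/G_0$. The inverse asymptotic variance of a consistent root, when the Jacobian is nonsingular, is thus the quadratic form

$$J_{\rm NPR}=\sigma_\epsilon^{-2}\,\mathbb E\big[\mathrm{Proj}(\Delta_0/G_0\mid q_0)^2\big],$$

where $\mathrm{Proj}$ denotes linear projection.

**Corollary 1.** *Under Assumptions 1 and 2, whatever the value of $R^2$,*

$$TJ_{\rm NPR}\le\frac{\kappa+(1+\rho)^2}{\underline\rho^2}\,J_T.$$

*Proof.* The vector $q_t$ is $H_t$-measurable. By stationarity, $\sigma_\epsilon^2J_{\rm NPR}\le\mathbb E[D_t^2/G_t^2]\le\mathbb ED_t^2/\underline\rho^2$ for each $t<T$. Sum over $t$ and apply (6). ∎

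Backfitting therefore forgoes the factor $1/R^2$ in Theorem 2. In the example where wages are known in advance, $J_{\rm NPR}$ vanishes in the same direction as the panel's information. Minimizing the sum of squares over both occurrences of $\beta$ in (2) removes the loss.

### 2.4 Accommodating Measurement Error and Longer Horizons

Let $f(x)=x^\top\beta$ and $g(\omega)=\alpha+\rho\omega$, with $(\beta,\alpha,\rho)$ unknown. Suppose the survey records $(y_0,s_0)$ and forecasts for $n$ years ahead:

$$\hat y=\mathbb E[y_n|\Omega_0]+\upsilon^y,\qquad \hat x=\mathbb E[x_n|\Omega_0]+\upsilon^x.$$

Conditional on $H_0$, the reporting errors have mean zero, and $\upsilon=\upsilon^y-\beta^\top\upsilon^x$ has variance $\sigma_\upsilon^2$ and is uncorrelated with $\epsilon_0$. The reports are no longer valid instruments, so we take the model to be

$$\mathbb E\Big[\hat y-\hat x^\top\beta-\alpha\sum_{j<n}\rho^j-\rho^n(y_0-x_0^\top\beta)\,\Big|\,H_0\Big]=0. \tag{7}$$

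Chamberlain (1987) shows that a scalar restriction $\mathbb E[u|H]=0$ carries information $\mathbb E\{\mathbb E[\dot u|H]^2/\mathbb E[u^2|H]\}$, where $\dot u$ is the directional derivative of the residual. Let $J_{S,n}$ denote this quantity for (7).

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\Delta_0\not\equiv0$ be $H_0$-measurable. With $r_j=\mathbb E[\Delta_0\Delta_j]/\mathbb E\Delta_0^2$,*

$$\frac{TJ_{S,n}}{J_T}\ \ge\ \frac{\sigma_\xi^2\big(\sum_{j<n}\rho^{\,n-1-j}r_j\big)^2}{\rho^{2n}\sigma_\epsilon^2+\sigma_\upsilon^2}. \tag{8}$$

*Proof.* At the truth, the residual in (7) is $\upsilon-\rho^n\epsilon_0$. The conditional mean of its derivative is $-W$, where

$$W=\sum_{j<n}\rho^{\,n-1-j}\,\mathbb E[\Delta_j|H_0].$$

To see this, note that the terms in $h$ telescope to $\mathbb E[h(x_n)|H_0]-\rho^nh(x_0)$. Since $\gamma$ is affine, the remaining terms are the derivative of the $n$-fold iterate of $g$. Thus $J_{S,n}=\mathbb EW^2/(\rho^{2n}\sigma_\epsilon^2+\sigma_\upsilon^2)$. The result follows from $\mathbb EW^2\ge(\mathbb E[W\Delta_0])^2/\mathbb E\Delta_0^2$ and $J_T\le T\,\mathbb E\Delta_0^2/\sigma_\xi^2$. ∎

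At the one-year horizon the bound is $\sigma_\xi^2/(\rho^2\sigma_\epsilon^2+\sigma_\upsilon^2)$. Reporting error matters according to its size relative to $\rho\epsilon$.

In the wage example, $\gamma$ adds to $W$ only a function of $\omega_0$, which is orthogonal to $\zeta_0$. So the right side of (8), with $r_j=\lambda^j$, also bounds $TV_T/V_S$ for $\beta$. Without reporting error it equals

$$\tau\Big(\sum_{j<n}(\lambda/\rho)^j\Big)^2.$$

When input differences are more persistent than productivity, the survey's value grows exponentially in the horizon. A distant forecast describes a date at which current productivity has faded while differences in inputs remain. Reporting error caps this gain.

### 2.5 Accommodating Firm Fixed Effects

Keep the linear specification, but let $\alpha$ be a firm-specific variable in $\Omega_0$. Directions now change $\beta$ and $\rho$, so $\gamma(\omega)=\dot\rho\,\omega$. We retain parts 1, 3 and 4 of Assumption 1. We suppose that one-year forecasts are reported exactly and that $\epsilon$ is i.i.d. and independent of the process $(x_t,\omega_t,z_t)$.

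The survey residual is

$$\mathbb E[y_{t+1}-x_{t+1}^\top\beta\,|\,\Omega_t]-\rho(y_t-x_t^\top\beta)=\alpha-\rho\epsilon_t.$$

Its difference across two waves has mean zero given the inputs and expectations of both waves. These variables determine $\Delta_1-\Delta_0$, so Chamberlain's formula gives

$$J_{\rm FE}=\frac{\mathbb E(\Delta_1-\Delta_0)^2}{2\rho^2\sigma_\epsilon^2}.$$

We compare this with difference GMM (Arellano and Bond 1991), allowing arbitrary nonlinear instruments. The panel residual is

$$u_{t+1}=y_{t+1}-x_{t+1}^\top\beta-\rho(y_t-x_t^\top\beta)=\alpha+\xi_{t+1}+\epsilon_{t+1}-\rho\epsilon_t.$$

Summation by parts shows that linear combinations of the differenced moments are exactly the sums $\sum_ta_tu_{t+1}$ with $a$ adapted and $\sum_ta_t=0$. Such a sum has mean derivative $-\langle a,\Delta\rangle$ and variance $\sigma_\epsilon^2(\kappa\|a\|^2+\|L^*a\|^2)$. The best precision available from these moments is therefore

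$$J_{\rm AB}=\sup_{a:\ \sum_ta_t=0}\ \frac{\langle a,\Delta\rangle^2}{\sigma_\epsilon^2(\kappa\|a\|^2+\|L^*a\|^2)}.$$

**Proposition 2.** *In every direction, $J_{\rm AB}\le T(T^2-1)J_{\rm FE}/(6\tau_1)$. In the wage example with $\lambda<1$ and an independent fixed effect, the variance bounds for $\beta$ satisfy*

$$\frac{V_{\rm FE}}{V_{\rm AB}}\sim\frac{(1-\lambda)T^3}{12\,\tau_1}\qquad\text{as } T\to\infty \text{ and } (1-\lambda)T\to0.$$

*Proof.* The denominator in $J_{\rm AB}$ is at least $\rho^2\sigma_\epsilon^2\tau_1\|a\|^2$. Since $\sum_ta_t=0$, we may subtract the firm's time average $\bar\Delta$ from $\Delta_t$ in the numerator. Stationarity and the triangle inequality give

$$\|\Delta-\bar\Delta\|^2=\frac1T\sum_{j<t<T}\mathbb E(\Delta_t-\Delta_j)^2\le\frac{T(T^2-1)}{12}\,\mathbb E(\Delta_1-\Delta_0)^2.$$

The first claim follows from Cauchy-Schwarz.

In the example, $\Delta_t=\mu\zeta_t+\alpha/(1-\beta)+\dot\rho\,\omega_t$. Hence $\inf_{\dot\rho}J_{\rm FE}=\mu^2(1-\lambda)/(\rho^2\sigma_\epsilon^2)$. Put $\bar t=(T-1)/2$. The process $M_t=\lambda^{\bar t-t}\zeta_t$ is a martingale, so $\langle a,M\rangle=\mathbb E[M_{T-1}\sum_ta_t]=0$. At $\dot\rho=0$ it follows that

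$$\langle a,\Delta\rangle^2\le\mu^2\|a\|^2\sum_{t<T}(1-\lambda^{\bar t-t})^2\sim\mu^2\|a\|^2(1-\lambda)^2T^3/12.$$

Conversely, take $a_t=(\bar t-t)\zeta_0$. For every $\dot\rho$,

$$\langle a,\Delta\rangle=\mu\sum_{t<T}(\bar t-t)\lambda^t\sim\mu(1-\lambda)T^3/12.$$

Also $\|a\|^2\sim T^3/12$, and $\|L^*a\|\sim(1-\rho)\|a\|$ because $\sum_{t=0}^T\mathbb E(a_{t-1}-a_t)^2=O(T^2)$. The two bounds agree, and

$$\inf_{\dot\rho}J_{\rm AB}\sim\frac{\mu^2(1-\lambda)^2T^3}{12\rho^2\sigma_\epsilon^2\tau_1}.$$

Dividing by $\inf_{\dot\rho}J_{\rm FE}$ completes the proof. ∎

As $\lambda\to1$, difference GMM therefore needs about $[12\tau_1/(1-\lambda)]^{1/3}$ years to match two survey waves. With fixed effects, expectations can replace an arbitrarily long panel even when the panel records the wages that firms face.

## 3 Numerical Results

### 3.1 The Monte Carlo Design

NPR simulate 1,000 firms over ten periods, with $\rho=0.7$, $\mathrm{sd}(\omega)=0.3$ and $\sigma_\epsilon=0.1$. This gives $\sigma_\xi^2=0.0459$ and $\tau=9.37$. At these variances, one survey wave is more informative than the whole ten-period panel, for which $T=9$.

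In their baseline design, log labor and log capital satisfy

$$l_t=\text{const}+k_t+\omega_t/(1-\beta_l)+\nu_t,$$

where $\nu_t$ is an i.i.d. optimization error with standard deviation 0.37. Raising $\beta_l$ and lowering $\beta_k$ by the same amount, with the intercept absorbing the constant, gives $\Delta_t=-\rho\nu_t$. No other adjustment of $\beta_k$ or $g$ reduces $\mathbb E\Delta_t^2$, since $\nu_t$ is independent of $(k_t,k_{t+1},\omega_t)$.

The shocks here are Gaussian rather than bounded, but the bounds can be checked directly. The survey is a Gaussian regression with gradient $-\Delta_0/\rho$. For the panel, perturbed productivity is $c_\eta\omega_t-\eta\nu_t$, where $c_\eta=1-\eta/(1-\beta_l)$. Shifting the mean of $\xi_{t+1}$ by $-\eta\rho\nu_t/c_\eta$ makes this an exact AR(1) process. The resulting family has information $T\rho^2\mathrm{Var}(\nu)/\sigma_\xi^2$.

With ten pooled survey waves, and with nine panel transitions, the bounds on the standard deviation of $\hat\beta_l$ are respectively

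$$\frac{0.1}{0.37\sqrt{10000}}=0.0027,\qquad \frac{\sqrt{0.0459}}{0.7\times0.37\sqrt{9000}}=0.0087.$$

Panel A of NPR's Table 1 reports 0.003 for their estimator and 0.009 for ACF. Both are at their bounds to the reported precision, so the threefold gap reflects the data rather than an inefficiency of ACF. The Levinsohn-Petrin estimator does better than ACF in that table because it also excludes labor from the control function, a restriction outside (3).

Reporting error with 10% of the variance of expected productivity, as in Panel D of their Table 2, lowers the bound (8) to 4.9 years. With the same error and $\lambda=0.9$, a three-year forecast in the wage example is worth at least 30 years.

### 3.2 UK Industries

Let $\pi$ be the persistent share of TFP variance. Under linear dynamics,

$$\tau=\frac{1-\rho^2}{\rho^2}\cdot\frac{\pi}{1-\pi}.$$

NPR estimate $\pi$ for three industries but do not report $\rho$, so Table 1 uses two illustrative values.

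**Table 1: Value of One Survey in Years of Panel Data**

| | $\pi$ | $\rho=0.7$ | $\rho=0.9$ |
|---|---|---|---|
| Electronics | 0.638 | 1.8 to 7.7 | 0.4 to 4.9 |
| Retail | 0.769 | 3.5 to 9.4 | 0.8 to 5.2 |
| Restaurants | 0.518 | 1.1 to 7.0 | 0.3 to 4.7 |

*Note: Entries are the bounds of Theorem 2 with exact reports and $R^2=1$. When firms have private information, both ends are divided by $R^2$.*

The guaranteed value is well below that in the simulations, where $\pi=0.9$. In these industries, a larger gain than the table allows would have to come from private information or longer horizons.

## 4 Conclusion

A survey of firms' expectations is worth at least $\sigma_\xi^2/(\rho^2\sigma_\epsilon^2)$ years of panel data, and no larger guarantee is possible. This number can be computed from productivity estimates before a survey is fielded. The survey is worth more when firms have plans that a panel cannot predict, provided the estimator uses those plans.

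The comparison is local and asymptotic, and it concerns the conditional mean restrictions (2) and (3). A panel can gain further information from stationary initial conditions, first-order conditions or exclusions from the control function. We have also shown that the survey bound is attained only when the specification is finite-dimensional.

## Appendix A: Proof of Lemma 1

Let $P_\eta$ be an admissible family with densities $p_\eta$ and score $\dot\ell$. Factor $p_\eta-p_0=(\sqrt{p_\eta}-\sqrt{p_0})(\sqrt{p_\eta}+\sqrt{p_0})$. For bounded $\varphi$, differentiability in quadratic mean and Cauchy-Schwarz give

$$\mathbb E_\eta\varphi=\mathbb E\varphi+\eta\,\mathbb E[\varphi\dot\ell]+o(\eta), \tag{A1}$$

$$|\mathbb E_\eta\varphi-\mathbb E\varphi|\le C|\eta|\big[(\mathbb E_\eta\varphi^2)^{1/2}+(\mathbb E\varphi^2)^{1/2}\big], \tag{A2}$$

where $C$ does not depend on $\varphi$.

**The survey.** Let $m_\eta$ be the regression function in (2) at $(f_\eta,g_\eta)$. Since $g'\ge\underline\rho$, we can expand $g_\eta^{-1}$ uniformly on bounded sets to obtain

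$$m_\eta=m+\eta\Big[h(x_0)-\frac{\int h\,dF_0+\gamma(\omega_0)}{G_0}\Big]+o(\eta)=m-\eta\frac{\Delta_0}{G_0}+o(\eta).$$

For bounded $\varphi(x_0,z_0)$, the model implies $\mathbb E_\eta[\varphi\,(y_0-m)]=\mathbb E_\eta[\varphi\,(m_\eta-m)]$. By (A1), $\mathbb E[\epsilon_0\dot\ell\,|\,x_0,z_0]=-\Delta_0/G_0$. Conditional Cauchy-Schwarz then gives $\sigma_\epsilon^2\,\mathbb E\dot\ell^2\ge\mathbb E[\Delta_0^2/G_0^2]$. The family with density $1+(m_\eta-m)\epsilon_0/\sigma_\epsilon^2$ relative to the truth is admissible and attains equality.

**The panel: lower bound.** Choose bounded versions $\Phi_t$ of $\mathbb E[y_t|H_t]$ and $\Phi_t^\eta$ of $\mathbb E_\eta[y_t|H_t]$. With a proxy, choose them as time-invariant functions of $w_t$. Through $\Phi_t$, the variables $\omega_t$, $\epsilon_t$, $\xi_{t+1}$ and $G_t$ become fixed bounded functions of the data.

The difference $\delta_t=\Phi_t^\eta-\Phi_t$ satisfies

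$$\mathbb E_\eta\delta_t^2=(\mathbb E_\eta-\mathbb E)[\delta_t(y_t-\Phi_t)],\qquad \mathbb E\delta_t^2=(\mathbb E_\eta-\mathbb E)[\delta_t(y_t-\Phi_t^\eta)].$$

Adding these identities and applying (A2) shows that both quantities are $O(\eta^2)$.

Productivity under $P_\eta$ is $\omega_t^\eta=\omega_t+\delta_t-\eta h(x_t)+o(\eta)$. A Taylor expansion gives

$$g_\eta(\omega^\eta_t)=g(\omega_t)+G_t[\delta_t-\eta h(x_t)]+\eta\gamma(\omega_t),$$

up to a remainder that is $o(\eta)$ in $L^1(P_\eta)$. Let $\varphi$ be bounded and $H_t$-measurable. Restriction (3) implies $\mathbb E_\eta[\varphi\{y_{t+1}-f_\eta(x_{t+1})-g_\eta(\omega_t^\eta)\}]=0$. Also $\mathbb E_\eta[\varphi G_t\delta_t]=\mathbb E_\eta[\varphi G_t\epsilon_t]$. Hence

$$\mathbb E_\eta\big[\varphi\,(\xi_{t+1}+\epsilon_{t+1}-G_t\epsilon_t)\big]=\eta\,\mathbb E[\varphi D_t]+o(\eta).$$

Put $e_t=\mathbb E[\epsilon_t\dot\ell|H_t]$ and $b_t=\mathbb E[\xi_{t+1}\dot\ell|H_t]$. By (A1), the last display implies $b+Le=D$.

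With a proxy we must also check that $e\in\mathcal E$. By (A1) and (A2),

$$\mathbb E[\varphi e_t]=\lim_{\eta\to0}\mathbb E_\eta[\varphi\epsilon_t]/\eta=\lim_{\eta\to0}\mathbb E_\eta[\varphi\delta_t]/\eta=\lim_{\eta\to0}\mathbb E[\varphi\delta_t]/\eta.$$

The sequences $\delta/\eta$ lie in $\mathcal E$ and are bounded in norm, so they converge weakly to $e$. A closed subspace is weakly closed, and therefore $e\in\mathcal E$.

Now set

$$\ell^*=\sum_{t\le T}e_t\epsilon_t/\sigma_\epsilon^2+\sum_{t<T}b_t\xi_{t+1}/\sigma_\xi^2.$$

Its terms are mutually orthogonal by (1) and part 3 of Assumption 1. It follows that

$$\mathbb E[\dot\ell\,\ell^*]=\mathbb E\ell^{*2}=\|e\|^2/\sigma_\epsilon^2+\|b\|^2/\sigma_\xi^2.$$

Thus $\sigma_\epsilon^2\,\mathbb E\dot\ell^2\ge\|e\|^2+\|D-Le\|^2/\kappa$.

**The panel: upper bound.** Take a bounded $e\in\mathcal E$ and put $\chi_t=\eta e_t-(f_\eta-f)(x_t)$. Define $P_\eta$ by its density relative to the truth,

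$$\prod_{t=0}^T\big(1+\eta e_t\epsilon_t/\sigma_\epsilon^2+c_t\xi_{t+1}\big),$$

where $c_T=0$ and, for $t<T$,

$$c_t=\frac{g_\eta(\omega_t+\chi_t)-g(\omega_t)-\mathbb E[\chi_{t+1}(1+\eta e_t\epsilon_t/\sigma_\epsilon^2)\,|\,H_t]}{\sigma_\xi^2+\mathbb E[\chi_{t+1}\xi_{t+1}|H_t]}.$$

Uniformly, $c_t=\eta(D-Le)_t/\sigma_\xi^2+o(\eta)$, so the factors are positive for small $\eta$. The factor for date $t$ has mean one given $H_t$ and is known at $t+1$, so it tilts only that date's transition.

It follows that $\mathbb E_\eta[y_t|H_t]=\Phi_t+\eta e_t$, which respects any proxy restriction, and that $\omega_t^\eta=\omega_t+\chi_t$. The definition of $c_t$ makes $\mathbb E_\eta[\omega_{t+1}^\eta|H_t]=g_\eta(\omega_t^\eta)$ hold exactly. The family is therefore admissible, and its score is $\ell^*$ with $b=D-Le$. Bounded sequences are dense in $\mathcal E$, which proves the first equality in (4).

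**Duality.** Let $\Lambda$ be the restriction of $L$ to $\mathcal E$, so that $\Lambda^*=\Pi L^*$. Put $a^*=(\kappa+\Lambda\Lambda^*)^{-1}D$. The first-order conditions show that $e=\Lambda^*a^*$ attains the minimum in (4) and that $a^*$ attains the maximum. Both values equal $\langle a^*,D\rangle$. ∎
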